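# Deterministic Black-Box Interior-Point Methods Need Ω(min{r, √r log(r/ε)}) Newton Systems over Every Symmetric Cone of Rank r

Claude

*Autonomous unpublished manuscript*

**Abstract** Starting on the central path, interior-point methods reduce the duality gap of a monotone linear complementarity problem over a symmetric cone of rank $r$ from $r$ to $\varepsilon$ by solving $O(\sqrt r\log\frac r\varepsilon)$ Newton systems. We prove a lower bound for all deterministic algorithms that access the problem only through Newton systems. The positive definite scalings and the right-hand sides are arbitrary, no neighborhood is imposed, and all other computation is free. For every symmetric cone and every $\varepsilon\le r/2$, such an algorithm needs $\Omega(\min\{r,\sqrt r\log\frac r\varepsilon\})$ systems on some linear optimization problem, even to estimate the optimal value. In this model the classical bound is therefore optimal whenever $\log\frac r\varepsilon\le\sqrt r$. For linear optimization over the non-negative orthant with $m$ equality constraints, the number of systems needed is $\Theta(\min\{m,\,r-m,\,\sqrt r\log\frac r\varepsilon\})$ for all $\varepsilon\le r/2$. Randomized algorithms and algorithms that read the data directly are not covered.

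**Keywords** Linear complementarity problem · Linear optimization · Symmetric cones · Interior-point method · Lower complexity bounds

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra (EJA) of dimension $n$ and rank $r\ge2$, with identity $e$, trace inner product $\langle\cdot,\cdot\rangle$ and cone of squares $\mathcal K$. Given an $n$-dimensional affine subspace $\mathcal L$ of $V\times V$, the *linear complementarity problem over the symmetric cone* $\mathcal K$ (SCLCP) asks for a pair with

$$(x,s)\in\mathcal L\cap(\mathcal K\times\mathcal K),\qquad \langle x,s\rangle=0. \tag{1}$$

We assume that the problem is *monotone*: $\langle x-x',s-s'\rangle\ge0$ for all $(x,s),(x',s')\in\mathcal L$. A pair in $\mathcal L\cap(\mathcal K\times\mathcal K)$ with gap $\langle x,s\rangle\le\varepsilon$ is an *$\varepsilon$-solution*. We also assume that $(e,e)\in\mathcal L$. This is a point of the central path with gap $r$, and any known central point can be scaled to this form. Linear optimization (LO) over $\mathcal K$ is a special case of (1).

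Interior-point methods (IPMs) find an $\varepsilon$-solution in

$$O\Big(\sqrt r\,\log\frac r\varepsilon\Big) \tag{2}$$

iterations, each of which solves one Newton system. This bound goes back to Renegar [3] for LO and to Kojima, Mizuno and Yoshise [4] for monotone LCP. Nesterov and Todd [5] and Faybusovich [6] carried it over to symmetric cones. Many other search directions have been tried since, notably those defined by kernel functions [7, 8]. Lesaja and Roos [1] analyzed the eligible kernel functions for SCLCP. They obtained (2) for small-update methods, and (2) times $\log r$ for the best large-update methods. Recent progress on sufficient LCPs [9] improves the dependence on the handicap, but also gives (2) in the monotone case.

Lesaja and Roos conclude that their bounds match the best known ones. This raises the question whether another kernel function, scaling or step rule, or an altogether different use of Newton systems, could do better.

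The lower bounds that we know of concern particular families of methods. The closest to ours is due to Todd and Ye [10]. They showed that long-step primal-dual methods with the classical directions may need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [11] obtained $\sqrt r$, up to logarithmic factors, for methods that stay close to the central path. Mut and Terlaky [12] obtained every exponent below $1/2$ for a predictor-corrector method. The exponential bounds in [13, 14] apply to path-following methods at doubly exponential accuracy. On the other hand, about $r^{1/3}$ weighted least-squares problems suffice to solve maximum flow and $\ell_\infty$-regression to fixed relative accuracy [15, 16]. It was thus conceivable that the exponent $1/2$ is only the price of following a path.

We show that it is not. We consider all deterministic algorithms that learn about $\mathcal L$ by solving systems

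$$(\Delta x,\Delta s)\in\mathcal L-(e,e),\qquad H\Delta x+\Delta s=p, \tag{3}$$

with a positive definite operator $H$ and a vector $p$ of their own choice. For every symmetric cone, every $1\le m\le n-1$ and every $\varepsilon\le r/2$, such an algorithm needs

$$\Omega\Big(\min\Big\{m,\ n-m,\ r,\ \sqrt r\,\log\frac r\varepsilon\Big\}\Big) \tag{4}$$

systems on some LO problem with $m$ constraints (Theorem 6.2). In particular, $\Omega(\sqrt r)$ systems may be needed just to halve the gap. Over the non-negative orthant, (4) is tight for all $r$, $m$ and $\varepsilon\le r/2$. Over any symmetric cone, it shows that (2) is optimal in this model as long as $\log\frac r\varepsilon\le\sqrt r$.

The restriction to this model matters. Lee and Sidford [17] replace $\sqrt r$ in (2) by $\sqrt m$, up to logarithmic factors; see [18] for the semidefinite case. Their method uses leverage scores, which are either computed from the constraint matrix or estimated by random projections. By (4), their bound cannot be reached deterministically from Newton systems alone.

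The proof uses a resisting oracle, that is, it builds the instance while the algorithm runs. This general technique is due to Nemirovsky and Yudin [19], and it was applied to matrix-vector products in [20]. The new part is a way to resist linear solves. We answer each system by a direction with two large entries of opposite signs, so that two sign constraints block it. We then reveal a second, more profitable direction that is blocked by the same two constraints. It makes the first direction useless, and it reduces the gap only by a factor $1-O(1/\sqrt r)$.

Section 2 collects the facts on EJAs that we need. Section 3 defines the class of algorithms and gives the upper bounds. Section 4 shows that Newton directions can be forced to have large entries, and Sect. 5 constructs the hard instances. The lower bound is proved in Sect. 6 and applied to specific methods in Sect. 7. Section 8 lists open questions.

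## 2 Preliminaries

The following facts can be found in [2]. Every $x\in V$ can be written as $x=\sum_{i=1}^r\lambda_i c_i$, where $c_1,\dots,c_r$ is a Jordan frame. The elements of a Jordan frame lie in $\mathcal K$, are orthonormal, and sum to $e$. One has $\operatorname{tr}x=\langle e,x\rangle=\sum_i\lambda_i$ and $\|x\|^2=\sum_i\lambda_i^2$. The cone $\mathcal K$ is self-dual, and $x$ lies in $\mathcal K$ (in its interior $\mathcal K^0$) iff all $\lambda_i$ are non-negative (positive). Consequently,

$$|\operatorname{tr}y|\le\sqrt r\,\|y\|,\qquad y+\|y\|e\in\mathcal K,\qquad \|x\|\le\operatorname{tr}x\qquad(y\in V,\ x\in\mathcal K). \tag{5}$$

Let $P$ denote the quadratic representation. For $x\in\mathcal K^0$, the operator $G=P(x)^{1/2}=P(x^{1/2})$ is self-adjoint and positive definite, maps $\mathcal K^0$ onto itself, and satisfies $Ge=x$. The fundamental formula gives $P(Gy)=GP(y)G$.

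The algebra $\mathbf R^r$ with the componentwise product has the cone $\mathbf R^r_+$. In any coordinate space, $e$ is the all-one vector and $e_i$ is the $i$th unit vector.

A linear subspace $U\subset V$ of codimension $m$ defines the *LO problem with $m$ constraints*

$$\operatorname{val}(U):=\min\{\operatorname{tr}x:\ x\in(e+U)\cap\mathcal K\}.$$

Its optimality conditions form the monotone SCLCP with $\mathcal L_U:=(e+U)\times(e+U^\perp)$.

**Lemma 2.1** *If $(x,s)\in\mathcal L_U$, then $\langle x,s\rangle=\operatorname{tr}x+\operatorname{tr}s-r$. If $s\in(e+U^\perp)\cap\mathcal K$, then $\operatorname{val}(U)\ge r-\operatorname{tr}s$.*

*Proof* The identity is the expansion of $\langle x-e,s-e\rangle=0$. The inequality follows because $\langle x,s\rangle\ge0$ for $x,s\in\mathcal K$. $\square$

Thus an $\varepsilon$-solution for $\mathcal L_U$ yields an interval $[r-\operatorname{tr}s,\operatorname{tr}x]$ of length at most $\varepsilon$ that contains $\operatorname{val}(U)$.

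## 3 Newton-Type Algorithms for SCLCP

We call a linear operator $H$ *positive definite* if $\langle y,Hy\rangle>0$ for all $y\ne0$. It need not be self-adjoint. For such an $H$, monotonicity shows that $(\Delta x,\Delta s)\mapsto H\Delta x+\Delta s$ is injective on the $n$-dimensional space $\mathcal L-(e,e)$. Hence (3) has exactly one solution.

**Definition 3.1** A *query* is a pair $(H,p)$ with $H$ positive definite and $p\in V$. Its *answer* is the solution of (3). A *Newton-type algorithm* is a deterministic rule that assigns to each finite list of earlier answers either a further query or an output. The rule may depend on $\mathcal K$, on $\varepsilon$ and, for LO, on $m$. Its *cost* is the number of queries.

Answers are exact, and nothing is assumed about the work done between two queries.

The kernel-based methods of [1], started at $(e,e)$, are Newton-type algorithms. Let $w$ be the Nesterov–Todd scaling point, $v$ the scaled iterate and $\Psi$ the barrier function. The search direction of [1] is then the answer to

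$$H=P(w)^{-1},\qquad p=-\sqrt\mu\,P(w)^{-1/2}\nabla\Psi(v). \tag{6}$$

Primal and dual scalings correspond to other choices of $H$. Corrector directions, as in [21], cost one query each. Line searches, and even exact optimization over the span of all earlier directions, are free.

Steps from a point $(x,s)\notin\mathcal L$, as in infeasible or geodesic methods [22], are also included. Indeed, the conditions $(x+\Delta x,s+\Delta s)\in\mathcal L$ and $H\Delta x+\Delta s=p$ amount to the query $(H,\,p+H(x-e)+s-e)$.

The following upper bounds are classical in substance. The first is a short-step argument in the style of [23], and the second is column generation.

**Theorem 3.1** *Let $0<\varepsilon<r$. There are Newton-type algorithms that find an $\varepsilon$-solution*

(i) *of every monotone SCLCP at cost at most $\min\{n,\lceil6\sqrt r\log\frac r\varepsilon\rceil\}$;*

(ii) *of every LO problem with $m$ constraints at cost at most $\min\{m,n-m\}+1$.*

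*Proof* (i) For $x\in\mathcal K^0$ put $\delta(x,s;\mu):=\|e-\mu^{-1}P(x)^{1/2}s\|$, so that

$$\delta(x,s;\mu)^2=r-2\mu^{-1}\langle x,s\rangle+\mu^{-2}\langle s,P(x)s\rangle.$$

Let $(x,s)\in\mathcal L$ satisfy $\delta(x,s;\mu)\le\frac14$, as $(e,e)$ does for $\mu=1$. Put $\mu_+=(1-\frac1{6\sqrt r})\mu$. Then $\delta(x,s;\mu_+)\le(\frac14+\frac16)/\frac56=\frac12$.

With $G=P(x)^{1/2}$, make the query $(\mu_+G^{-2},\ \mu_+G^{-1}e-s)$ and put $d=G^{-1}\Delta x$. The full step gives

$$x_+=G(e+d),\qquad s_+=\mu_+G^{-1}(e-d).$$

Monotonicity yields $\langle d,\,e-\mu_+^{-1}Gs-d\rangle\ge0$, whence $\|d\|\le\frac12$. So $x_+,s_+\in\mathcal K^0$ and $\langle x_+,s_+\rangle=\mu_+\operatorname{tr}(e-d^2)\le r\mu_+$. By the fundamental formula,

$$\delta(x_+,s_+;\mu_+)^2=r-2\operatorname{tr}(e-d^2)+\operatorname{tr}\big((e-d^2)^2\big)=\operatorname{tr}(d^4)\le\tfrac1{16}.$$

The step can therefore be repeated, and $\lceil6\sqrt r\log\frac r\varepsilon\rceil$ steps suffice.

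Alternatively, the $n$ queries $(I,p)$, with $p$ running through a basis, determine $\mathcal L$. The same method can then be run at no further cost.

(ii) The query $(I,p)$ returns the projections of $p$ onto $U$ and $U^\perp$. Maintain a known subspace $U'\subset U$, initially $\{0\}$. Compute an $\varepsilon$-solution $(x,s)$ for $\mathcal L_{U'}$, which is free, and project $s-e$ onto $U$. If the projection vanishes, then $(x,s)\in\mathcal L_U$ and we are done. Otherwise it is a non-zero vector of $U$ orthogonal to $U'$, and we add it to $U'$. This takes at most $n-m+1$ queries. Exchanging the roles of $U$ and $U^\perp$ gives $m+1$. $\square$

## 4 Newton Directions with Large Entries

In this section $R$ is a finite index set and $(H,p)$ is a query on $\mathbf R^R$. If nothing is known about $U$, then any orthogonal pair with $H\Delta x+\Delta s=p$ is a possible answer. We use this freedom to place large entries in both vectors.

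**Definition 4.1** A quadruple $(i_1,i_2,i_3,i_4)$ of distinct indices is *admissible* for $(H,p)$ if there exist $f,g\in\mathbf R^R$ such that

$$f^Tg=0,\qquad\|f\|^2+\|g\|^2=4,\qquad p\in\operatorname{span}\{Hf,g\}, \tag{7a}$$

$$f_{i_1}\ge\tfrac14,\qquad f_{i_2}\le-\tfrac14,\qquad g_{i_3}\ge\tfrac14,\qquad g_{i_4}\le-\tfrac14. \tag{7b}$$

**Lemma 4.1** *Let $C\subset R$ have $4\nu$ elements, where $\nu\ge160^2$. Then $C$ can be partitioned into sets $C_1,\dots,C_4$ of size $\nu$ such that at least half of the quadruples in $C_1\times C_2\times C_3\times C_4$ are admissible.*

*Proof* For $\lambda>0$ put $T=\lambda(H+\lambda I)^{-1}$. If $h\ne0$ and $z=Th$, then $Hz=\lambda(h-z)$, so $z^T(h-z)>0$. Equivalently,

$$\big\|Th-\tfrac12h\big\|<\tfrac12\|h\|. \tag{8}$$

In particular $\|T\|\le1$, so every row of $T$ has norm at most one.

We have $T\to0$ as $\lambda\downarrow0$ and $T\to I$ as $\lambda\to\infty$. The $2\nu$th largest of the numbers $T_{ii}$, $i\in C$, is continuous in $\lambda$. Fix $\lambda$ so that it equals $\frac12$. We can then partition $C$ so that

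$$T_{ii}\ge\tfrac12\quad(i\in C_1\cup C_2),\qquad T_{ii}\le\tfrac12\quad(i\in C_3\cup C_4).$$

Let $u$ be a unit vector such that $(H+\lambda I)^{-1}p\in\mathbf Ru$. For a quadruple in $C_1\times\dots\times C_4$ define

$$E:=\sum_{\alpha\ne\beta}|T_{i_\alpha i_\beta}|+2\sum_{\alpha}|u_{i_\alpha}|,$$

where $\alpha,\beta$ range over $\{1,2,3,4\}$. The mean absolute value of $\nu$ entries of a vector of norm at most one is at most $1/\sqrt\nu$. Hence the mean of $E$ over all quadruples is at most $(12+8)/\sqrt\nu\le\frac18$, and at least half of them satisfy $E\le\frac14$. We show that these are admissible.

Put $h=e_{i_1}-e_{i_2}-e_{i_3}+e_{i_4}$, so that $\|h\|=2$. By (8), the point $Th$ lies in the open unit ball centered at $\frac12h$. Choose $t\in\,]0,2[$ such that $f:=Th+tu$ lies on the boundary of this ball, and put $g:=f-h$. Then

$$f^Tg=\big\|f-\tfrac12h\big\|^2-1=0,\qquad\|f\|^2+\|g\|^2=\|f-g\|^2=4.$$

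Moreover, $Hf+\lambda g=(H+\lambda I)f-\lambda h=t(H+\lambda I)u$, and $p$ is a multiple of this vector. This proves (7a).

For each index $i$ of the quadruple,

$$|f_i-T_{ii}h_i|=|g_i-(T_{ii}-1)h_i|\le E\le\tfrac14.$$

Together with the bounds on $T_{ii}$, this gives (7b). $\square$

## 5 Construction of the Hard Instances

Throughout this section $\mathcal K=\mathbf R^r_+$, and we fix a Newton-type algorithm and an integer $k$. We assume

$$r\ge2^{24},\qquad1\le k\le\frac r{16},$$

and we put

$$\theta:=\frac{512}{\sqrt r},\qquad\rho:=1-\theta,\qquad r_j:=r-4j.$$

Thus $\theta\le\frac18$ and $r_j\ge\frac34r$ for $j\le k$. We answer the first $k$ queries without fixing $U$. If the algorithm stops earlier, we append queries $(I,0)$.

### 5.1 Partially Specified Problems

**Definition 5.1** A *state at stage $j$* consists of a partition $\{1,\dots,r\}=N_j\cup B_j\cup R_j$ with $|N_j|=|B_j|=2j$, mutually orthogonal subspaces $U_j,W_j\subset\mathbf R^r$, and points $x^j\in e+U_j$ and $s^j\in e+W_j$, such that

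(i) the coordinate restrictions $U_j\to\mathbf R^{N_j}$ and $W_j\to\mathbf R^{B_j}$ are bijective;

(ii) $x^j$ vanishes on $N_j$, $s^j$ vanishes on $B_j$, and $x^j_i=s^j_i=\rho^j$ for $i\in R_j$.

A state records the commitment $U_j\subset U\subset W_j^\perp$. At stage $0$ we take $U_0=W_0=\{0\}$ and $x^0=s^0=e$.

**Lemma 5.1** *For $\xi,\eta\in\mathbf R^{R_j}$ there are unique vectors $X_j\xi\in W_j^\perp$ and $S_j\eta\in U_j^\perp$ such that $X_j\xi$ equals $\xi$ on $R_j$ and vanishes on $N_j$, while $S_j\eta$ equals $\eta$ on $R_j$ and vanishes on $B_j$. The maps $X_j$ and $S_j$ are linear, and*

$$\langle X_j\xi+u,\ S_j\eta+w\rangle=\xi^T\eta\qquad(u\in U_j,\ w\in W_j), \tag{9}$$

$$W_j^\perp=U_j\oplus\operatorname{range}X_j,\qquad U_j^\perp=W_j\oplus\operatorname{range}S_j. \tag{10}$$

*Proof* Only the entries of $X_j\xi$ on $B_j$ are unspecified. Since $W_j\to\mathbf R^{B_j}$ is bijective, orthogonality to $W_j$ determines them uniquely and linearly. The same argument applies to $S_j$.

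In (9), the three terms involving $u$ or $w$ vanish. The supports of $X_j\xi$ and $S_j\eta$ meet only in $R_j$, which gives the value $\xi^T\eta$.

Finally, from any vector in $W_j^\perp$ we can subtract a unique element of $U_j\subset W_j^\perp$ so that the difference vanishes on $N_j$. The vectors of $W_j^\perp$ that vanish on $N_j$ form the range of $X_j$. This proves the first part of (10), and the second is symmetric. $\square$

A query can now be reduced to the coordinates in $R_j$.

**Lemma 5.2** *For every query $(H,p)$ on $\mathbf R^r$ there is a query $(\bar H,\bar p)$ on $\mathbf R^{R_j}$ with the following property. Whenever $\bar H\xi+\eta=\bar p$, there are $u\in U_j$ and $w\in W_j$ such that*

$$H(X_j\xi+u)+(S_j\eta+w)=p. \tag{11}$$

*Proof* Let $\xi$ be given. Since $H$ is positive definite, there is a unique $u\in U_j$ with $p-H(X_j\xi+u)\in U_j^\perp$. By (10), this vector is uniquely of the form $S_j\eta+w$. The resulting $\eta$ is linear in $(p,\xi)$. So we may write $\eta=\bar p-\bar H\xi$, where $\bar p$ is linear in $p$ and $\bar H$ does not depend on $p$.

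To see that $\bar H$ is positive definite, take $p=0$ and $\xi\ne0$. Then $y=X_j\xi+u$ is non-zero by (10). By (9) and (11), $\xi^T\bar H\xi=-\xi^T\eta=y^THy>0$. $\square$

### 5.2 Answering a Query

Suppose that the state at stage $j-1$ has been built, and let $(H,p)$ be the $j$th query.

- **Step 1:** Form the reduced query $(\bar H,\bar p)$ on $\mathbf R^{R_{j-1}}$.

- **Step 2:** Choose a quadruple $(i_1,i_2,i_3,i_4)$ that is admissible for $(\bar H,\bar p)$, by the rule of Sect. 5.3. Let $f^j,g^j$ satisfy (7a) and (7b) for this query. Put $I_j=\{i_1,i_2\}$, $J_j=\{i_3,i_4\}$ and
$$N_j=N_{j-1}\cup I_j,\qquad B_j=B_{j-1}\cup J_j,\qquad R_j=R_{j-1}\setminus(I_j\cup J_j).$$

- **Step 3:** Define $a^j,b^j\in\mathbf R^{R_{j-1}}$ by
$$\begin{aligned}
&a^j=-1\text{ on }I_j,&&a^j=-\theta\text{ on }R_j,&&\textstyle\sum_{i\in J_j}a^j_i=\frac12\theta^2r_j,&&(a^j)^Tg^j=0,\\
&b^j=-1\text{ on }J_j,&&b^j=-\theta\text{ on }R_j,&&\textstyle\sum_{i\in I_j}b^j_i=\frac12\theta^2r_j,&&(b^j)^Tf^j=0.
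\end{aligned} \tag{12}$$
In each line the last two conditions determine the two remaining entries, because $g^j_{i_3}\ne g^j_{i_4}$ and $f^j_{i_1}\ne f^j_{i_2}$.

- **Step 4:** With $X=X_{j-1}$ and $S=S_{j-1}$, put
$$\begin{aligned}
U_j&=U_{j-1}+\operatorname{span}\{Xf^j,Xa^j\},&x^j&=x^{j-1}+\rho^{j-1}Xa^j,\\
W_j&=W_{j-1}+\operatorname{span}\{Sg^j,Sb^j\},&s^j&=s^{j-1}+\rho^{j-1}Sb^j.
\end{aligned}$$

The vectors $f^j,g^j$ serve to answer the query. The vectors $a^j,b^j$ are the additional directions mentioned in the introduction.

**Lemma 5.3** *Steps 1–4 produce a state at stage $j$. Moreover, some $(\Delta x,\Delta s)\in U_j\times W_j$ satisfies $H\Delta x+\Delta s=p$.*

*Proof* By (12),

$$(a^j)^Tb^j=\theta^2r_j-\sum_{i\in I_j}b^j_i-\sum_{i\in J_j}a^j_i=0.$$

So each of $f^j,a^j$ is orthogonal to each of $g^j,b^j$, and (9) gives $U_j\perp W_j$.

The two new generators of $U_j$ vanish on $N_{j-1}$. Their restrictions to $I_j$ are $(f^j_{i_1},f^j_{i_2})$ and $(-1,-1)$, which are linearly independent. Hence $U_j\to\mathbf R^{N_j}$ is onto, and it is bijective because $\dim U_j\le2j$. The same holds for $W_j$. Property (ii) is immediate from (12).

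By (7a), there are multiples $\xi$ of $f^j$ and $\eta$ of $g^j$ with $\bar H\xi+\eta=\bar p$. Lemma 5.2 then gives the required pair. $\square$

We return this pair to the algorithm. The spaces $U_j$ and $W_j$ increase with $j$, and (3) has only one solution. Hence all $k$ answers are correct for every subspace $U$ with

$$U_k\subset U\subset W_k^\perp. \tag{13}$$

### 5.3 Choice of the Indices

Later stages must not disturb earlier ones too much. We therefore want $f^j$ and $g^j$ to be small at the indices chosen after stage $j$. Put

$$y^j_i:=\sqrt{(f^j_i)^2+(g^j_i)^2}\quad(i\in R_{j-1}),\qquad Y_{jl}:=\rho^{l-j}\max_{i\in I_l\cup J_l}y^j_i\quad(l>j).$$

By (7a), $\sum_i(y^j_i)^2=4$.

**Lemma 5.4** *The admissible quadruples in Step 2 can be chosen so that*

$$\sum_{l=j+1}^kY_{jl}\le\frac3{32}\qquad\text{for all }j=1,\dots,k. \tag{14}$$

*Proof* We choose them at random and show that (14) has positive probability. Put $\omega=\frac14r^{-1/4}$ and $\nu=\lceil r/8\rceil$. At stage $l$, define the *load* of an index $i\in R_{l-1}$ as

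$$\sum_{j<l}\rho^{2(l-j)}(y^j_i)^2.$$

The loads sum to at most $4/\theta$. So at most $4/(\theta\omega^2)=r/8$ indices have load greater than $\omega^2$. At least $\frac58r\ge4\nu$ indices of $R_{l-1}$ remain, and we let $C$ consist of $4\nu$ of them.

Apply Lemma 4.1 to $C$ and the reduced query. Choose the quadruple uniformly among the admissible ones in $C_1\times\dots\times C_4$, and make all other choices by a fixed rule. Since the algorithm is deterministic, this defines a random process with finitely many outcomes.

Let $\mathbf E_l$ denote expectation conditional on the first $l-1$ stages. Given those stages, any index is chosen at stage $l$ with probability at most $2/\nu\le16/r$. Hence, for $j<l$,

$$\mathbf E_lY_{jl}\le\big(\mathbf E_lY_{jl}^2\big)^{1/2}\le\rho^{l-j}\Big(\frac{16}r\sum_i(y^j_i)^2\Big)^{1/2}=\frac{8\rho^{l-j}}{\sqrt r}.$$

The bound on the loads gives $0\le Y_{jl}\le\omega$. Since $\exp(t)\le1+2t$ on $[0,1]$,

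$$\mathbf E_l\exp\Big(\frac{Y_{jl}}\omega\Big)\le\exp\Big(\frac{16\rho^{l-j}}{\omega\sqrt r}\Big).$$

Conditioning successively for $l=k,\dots,j+1$, we obtain

$$\mathbf E\exp\Big(\frac1\omega\sum_{l>j}Y_{jl}\Big)\le\exp\Big(\frac{16}{\omega\theta\sqrt r}\Big)=\exp\Big(\frac1{32\omega}\Big).$$

By Markov's inequality, (14) fails for a given $j$ with probability at most $\exp(-\frac1{16\omega})=\exp(-\frac14r^{1/4})$. So it fails for some $j$ with probability at most $\frac r{16}\exp(-\frac14r^{1/4})$. This expression is less than $\frac18$ at $r=2^{24}$ and decreases for larger $r$. $\square$

From now on we fix a choice that satisfies (14).

### 5.4 Two Non-negative Vectors

Define

$$\tilde x:=x^k-\rho^kX_ke\in e+W_k^\perp,\qquad\tilde s:=s^k-\rho^kS_ke\in e+U_k^\perp. \tag{15}$$

The vector $\tilde x$ is supported on $B_k=J_1\cup\dots\cup J_k$, and $\tilde s$ is supported on $N_k$. We compute their traces and show that they are non-negative. All properties used below are invariant under exchanging $(x,U,N,I,X,f,a)$ with $(s,W,B,J,S,g,b)$, so we give the proofs for $\tilde x$ only.

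Let $1\le j\le k$ and $z\in\{g^j,b^j\}$. The vector $\tilde x-x^{j-1}$ lies in $W_k^\perp$ and vanishes on $N_{j-1}$. The vector $S_{j-1}z$ lies in $W_k$ and vanishes on $B_{j-1}$. Their inner product is therefore zero and involves only indices in $R_{j-1}$, where $x^{j-1}_i=\rho^{j-1}$. This gives

$$\sum_{l=j}^k\ \sum_{i\in J_l}z_i\tilde x_i=\rho^{j-1}e^Tz,\qquad z\in\{g^j,b^j\}. \tag{16}$$

The equations for $b^j$ determine the sums $\beta_j:=\sum_{i\in J_j}\tilde x_i$.

**Lemma 5.5** *One has $e^T\tilde x=e^T\tilde s=\frac12(r-\rho^{2k}r_k)$. Furthermore,*

$$\beta_j\ge192\,\rho^{j-1}\sqrt r,\qquad\beta_l\le2\rho^{l-j}\beta_j\qquad(1\le j\le l\le k). \tag{17}$$

*Proof* Put $\sigma_j=\sum_{l>j}\beta_l$. By (12),

$$e^Tb^j=-2-\theta r_j+\tfrac12\theta^2r_j=-2-\tfrac12(1-\rho^2)r_j.$$

So (16) with $z=b^j$ reads

$$\beta_j+\theta\sigma_j=\rho^{j-1}\Big(2+\tfrac12(1-\rho^2)r_j\Big). \tag{18}$$

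The left-hand side equals $\sigma_{j-1}-\rho\sigma_j$. Multiplying by $\rho^{j-1}$ and using $r_{j-1}=r_j+4$, we get

$$\rho^{j-1}\sigma_{j-1}-\rho^j\sigma_j=\tfrac12\big(\rho^{2j-2}r_{j-1}-\rho^{2j}r_j\big).$$

Since $\sigma_k=0$, summation yields $\rho^j\sigma_j=\frac12(\rho^{2j}r_j-\rho^{2k}r_k)$ for $0\le j\le k$. The case $j=0$ is the first claim.

The same formula shows that $0\le\sigma_j\le\frac12\rho^jr_j$. Substituting this into (18) and using $1-\rho^2=\theta(1+\rho)$, we find

$$\rho^{j-1}\big(2+\tfrac12\theta r_j\big)\le\beta_j\le\rho^{j-1}(2+\theta r_j).$$

Now (17) follows, because $\frac12\theta r_j\ge\frac38\theta r=192\sqrt r$ and $r_l\le r_j$. $\square$

The equations for $g^j$ determine how $\beta_j$ is divided between the two indices of $J_j$.

**Lemma 5.6** *The vectors $\tilde x$ and $\tilde s$ are non-negative.*

*Proof* We use downward induction on $j$. Assume that $\tilde x\ge0$ on $J_l$ for all $l>j$. Write $J_j=\{i_3,i_4\}$, $g=g^j$ and

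$$\zeta:=g_{i_3}\tilde x_{i_3}+g_{i_4}\tilde x_{i_4}.$$

We have $|e^Tg|\le2\sqrt r$ and $|g_i|\le y^j_i$. By (16), (17) and (14),

$$|\zeta|\le2\rho^{j-1}\sqrt r+\sum_{l>j}\beta_l\max_{i\in J_l}y^j_i\le\frac{\beta_j}{96}+2\beta_j\sum_{l>j}Y_{jl}\le\frac{19}{96}\beta_j<\frac14\beta_j.$$

Since $g_{i_3}\ge\frac14$ and $g_{i_4}\le-\frac14$, it follows that

$$(g_{i_3}-g_{i_4})\tilde x_{i_3}=\zeta-g_{i_4}\beta_j>0,\qquad(g_{i_3}-g_{i_4})\tilde x_{i_4}=g_{i_3}\beta_j-\zeta>0.$$

Thus $\tilde x>0$ on $J_j$. $\square$

## 6 Complexity of Newton-Type Algorithms

The construction leaves room for two instances with different optimal values.

**Theorem 6.1** *Let $r\ge2^{24}$, $1\le k\le r/16$ and $2k+1\le m\le r-2k-1$. Put*

$$\Gamma:=(r-4k)\Big(1-\frac{512}{\sqrt r}\Big)^{2k}.$$

*For every Newton-type algorithm over $\mathbf R^r_+$ there are subspaces $U^-,U^+$ of codimension $m$ for which its first $k$ queries and answers coincide, while*

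$$\operatorname{val}(U^-)\le\frac{r-\Gamma}2,\qquad\operatorname{val}(U^+)\ge\frac{r+\Gamma}2.$$

*Proof* We have $\dim U_k=\dim W_k=2k$. By (15) and the bounds on $m$, there are subspaces of codimension $m$ with

$$U_k+\mathbf R(\tilde x-e)\subset U^-\subset W_k^\perp,\qquad U_k\subset U^+\subset\big(W_k+\mathbf R(\tilde s-e)\big)^\perp.$$

Both satisfy (13), so both produce the answers of Sect. 5.2.

By Lemma 5.6, the point $\tilde x$ is feasible for $U^-$, whence $\operatorname{val}(U^-)\le e^T\tilde x$. Likewise, $\tilde s$ is a non-negative point of $e+(U^+)^\perp$, and Lemma 2.1 gives $\operatorname{val}(U^+)\ge r-e^T\tilde s$. Lemma 5.5 completes the proof. $\square$

To pass to an arbitrary symmetric cone, fix a Jordan frame and define the isometry $\iota:\mathbf R^r\to V$ by $\iota\xi=\sum_i\xi_ic_i$. Fix also a subspace $V_1$ orthogonal to the range of $\iota$. For a subspace $U\subset\mathbf R^r$ put $\hat U:=\iota U\oplus V_1$.

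**Lemma 6.1** *One has $\operatorname{val}(\hat U)=\operatorname{val}(U)$. Any query for $\hat U$ can be answered by means of one query for $U$.*

*Proof* The adjoint of $\iota$ is $\iota^*x=(\langle x,c_i\rangle)_{i=1}^r$, and it maps $\mathcal K$ into $\mathbf R^r_+$. Hence $\iota$ and $\iota^*$ map the two feasible sets into each other. Both preserve the trace, so the optimal values agree.

Let $(H,p)$ be a query on $V$. For $\xi\in\mathbf R^r$ there is a unique $\Delta x\in\iota\xi+V_1$ such that $\Delta s:=p-H\Delta x$ is orthogonal to $V_1$. By linearity, $\iota^*\Delta s=\bar p-\bar H\xi$, where $\bar H$ and $\bar p$ do not depend on $U$. Taking $p=0$ and $\xi\ne0$ gives

$$\xi^T\bar H\xi=-\langle\Delta x,\Delta s\rangle=\langle\Delta x,H\Delta x\rangle>0,$$

so $(\bar H,\bar p)$ is a query. Let $(\xi,\eta)\in U\times U^\perp$ be its answer. The corresponding pair satisfies $\Delta x\in\hat U$ and $\iota^*\Delta s=\eta$. Thus $\Delta s\in\hat U^\perp$, and $(\Delta x,\Delta s)$ answers $(H,p)$. $\square$

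We can now prove the main result.

**Theorem 6.2** *Let $\mathcal K$ be a symmetric cone of rank $r\ge2$ and dimension $n$. Let $1\le m\le n-1$ and $0<\varepsilon\le r/2$. Suppose that a Newton-type algorithm returns, for every LO problem over $\mathcal K$ with $m$ constraints, an interval of length at most $\varepsilon$ that contains the optimal value. Then on some such problem its cost is at least*

$$\gamma\,\min\Big\{m,\ n-m,\ r,\ \sqrt r\,\log\frac r\varepsilon\Big\},\qquad\gamma:=2^{-24}.$$

*The same bound holds for algorithms that return an $\varepsilon$-solution.*

*Proof* Denote the minimum by $\Phi$, and suppose that the worst-case cost is $k<\gamma\Phi$.

A subspace containing $e$ has optimal value $0$, and a subspace orthogonal to $e$ has optimal value $r$. Both kinds exist in codimension $m$, so $k\ge1$. It follows that $r\ge\Phi>2^{24}$, that $k\le r/16$, and that

$$2k+1\le\min\{m,\ n-m,\ \lfloor r/2\rfloor\}.$$

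Let $m_0$ be the integer in $[m-(n-r),\,m]$ that is nearest to $\lfloor r/2\rfloor$. Then $m_0=\lfloor r/2\rfloor$, or $m_0=m<\lfloor r/2\rfloor$, or $m_0>\lfloor r/2\rfloor$ and $r-m_0=n-m$. In each case $2k+1\le m_0\le r-2k-1$.

Choose $V_1$ of dimension $n-r-(m-m_0)$. Then $\hat U$ has codimension $m$ whenever $U$ has codimension $m_0$. By Lemma 6.1, we obtain an algorithm of cost at most $k$ for the same task over $\mathbf R^r_+$ with $m_0$ constraints.

This algorithm returns the same interval for the two subspaces of Theorem 6.1. Since $1-\theta\ge\exp(-2\theta)$,

$$\varepsilon\ge\Gamma\ge\tfrac34r\exp(-4\theta k).$$

For $r/\varepsilon\ge2$ we have $\log\frac{3r}{4\varepsilon}\ge\frac12\log\frac r\varepsilon$. Therefore

$$k\ge\frac1{8\theta}\log\frac r\varepsilon=2^{-12}\sqrt r\,\log\frac r\varepsilon\ge2^{-12}\Phi,$$

a contradiction. The last assertion follows from Lemma 2.1. $\square$

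## 7 Iteration Bounds

### 7.1 The Standard Form

The methods of [1] are stated for $\mathcal L=\{(x,s):s=Mx+q\}$. Here $q=e-Me$, and a query amounts to computing $(M+H)^{-1}p$. In this form it is natural to allow products with $M$ as well.

**Theorem 7.1** *Let $\mathcal K$ have rank $r\ge2$, and let $0<\varepsilon\le r/4$. Consider a deterministic algorithm that accesses $M$ only through products $Mp$ and solutions $(M+H)^{-1}p$ with $H$ positive definite. Suppose that it finds an $\varepsilon$-solution for every self-adjoint positive semidefinite $M$, with $q=e-Me$. Then for some such $M$ the number of these operations is at least*

$$\frac\gamma3\min\Big\{r,\ \sqrt r\,\log\frac r\varepsilon\Big\}. \tag{19}$$

*Proof* Let $U$ have codimension $m=\lfloor n/2\rfloor$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Run the algorithm on $M=\Pi/t$, where $t=\varepsilon/(3r^2)$.

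A product $Mp$ is obtained from the query $(I,p)$ for $U$. To solve $(M+H)y=p$, write $y=\Delta x+t\Delta s$ with $(\Delta x,\Delta s)\in U\times U^\perp$. Then $My=\Delta s$, and the equation becomes

$$(H^{-1}+tI)^{-1}\Delta x+\Delta s=(I+tH)^{-1}p.$$

This is again one query for $U$.

Let $(x,s)$ be the output. Then $s\in(e+U^\perp)\cap\mathcal K$, so $\operatorname{val}(U)\ge r-\operatorname{tr}s$. Monotonicity gives $\langle x-e,s-e\rangle\ge0$, and hence

$$\operatorname{tr}x+\operatorname{tr}s\le r+\varepsilon\le2r.$$

The point $x'=x-t(s-e)$ lies in $e+U$. By (5),

$$x'+2rte=x+te+t(2re-s)\in\mathcal K.$$

So $(x'+2rte)/(1+2rt)$ is feasible for $U$, and $\operatorname{val}(U)\le\operatorname{tr}x+3r^2t=\operatorname{tr}x+\varepsilon$.

The output thus locates $\operatorname{val}(U)$ in an interval of length at most $2\varepsilon$. Now apply Theorem 6.2, using $n-m\ge m\ge r/3$ and $\log\frac r{2\varepsilon}\ge\frac12\log\frac r\varepsilon$. $\square$

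By (6), each inner iteration of a kernel-based method is one query. This gives the following consequence.

**Corollary 7.1** *Let $\mathcal K$ and $\varepsilon$ be as in Theorem 7.1. In the generic IPM of [1], fix any kernel function, any threshold and barrier update parameters, and any deterministic step-size rule that depends only on the iterates and directions computed so far. Then there is a monotone SCLCP over $\mathcal K$ on which the method, started at $(e,e)$, needs at least (19) inner iterations to reach an $\varepsilon$-solution.*

### 7.2 Infeasible Methods

Allowing a small residual in the output does not change the order of the bound.

**Corollary 7.2** *Let $0<\varepsilon\le r/20$. Suppose that a Newton-type algorithm returns, for every $U$ of codimension $m$, a pair $(x,s)\in\mathcal K\times\mathcal K$ with $\langle x,s\rangle\le\varepsilon$ at distance at most $\varepsilon/r$ from $\mathcal L_U$. Then the bound of Theorem 6.2 holds for it, with $\varepsilon$ replaced by $10\varepsilon$.*

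*Proof* Put $t=\varepsilon/r$, and let $(x',s')\in\mathcal L_U$ be within distance $t$ of $(x,s)$. By (5), the pair $(x'+te,s'+te)/(1+t)$ is feasible. Hence

$$r-\operatorname{tr}s-2\varepsilon\le\operatorname{val}(U)\le\operatorname{tr}x+2\varepsilon.$$

Put $D=\operatorname{tr}x+\operatorname{tr}s-r$. By Lemma 2.1 and (5),

$$D\le\langle x',s'\rangle+2\varepsilon\le3\varepsilon+t(D+r)+t^2\le5\varepsilon+tD.$$

So $D\le6\varepsilon$, and the interval above has length at most $10\varepsilon$. $\square$

### 7.3 Summary of Results

Table 1 combines Theorems 3.1 and 6.2. The lower bounds in the last two rows use $m=\lfloor n/2\rfloor$.

**Table 1** Optimal worst-case cost of deterministic Newton-type algorithms, for $0<\varepsilon\le r/2$ and $1\le m\le n-1$

| Problem | Cone | Further condition | Number of Newton systems |
|---|---|---|---|
| LO, $m$ constraints | $\mathbf R^r_+$ | none | $\Theta(\min\{m,\,r-m,\,\sqrt r\log\frac r\varepsilon\})$ |
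| LO, $m$ constraints | any | $\min\{m,n-m\}\le r$ or $\log\frac r\varepsilon\le\sqrt r$ | $\Theta(\min\{m,\,n-m,\,\sqrt r\log\frac r\varepsilon\})$ |
| Monotone LCP | $\mathbf R^r_+$ | none | $\Theta(\min\{r,\,\sqrt r\log\frac r\varepsilon\})$ |
| Monotone SCLCP | any | $\log\frac r\varepsilon\le\sqrt r$ | $\Theta(\sqrt r\log\frac r\varepsilon)$ |

By Theorem 7.1, the last two rows also hold for the standard form when $\varepsilon\le r/4$. In that range, and for $\log\frac r\varepsilon\le\sqrt r$, the small-update methods of [1] with a fixed kernel function are optimal up to a constant factor. The best large-update methods of [1] are optimal up to a factor $O(\log r)$.

## 8 Concluding Remarks

For deterministic algorithms that work through Newton systems, both factors of $\sqrt r\log\frac r\varepsilon$ are necessary until their product reaches the order of $r$. This holds over every symmetric cone, and already for LO. Within this range, no kernel function, neighborhood, reweighting or corrector scheme in the model can lower the order of the number of systems solved.

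The result is a worst-case statement. The hard instance has real data and depends on the algorithm. The constants are far from practical, and we have not tried to optimize them. The bound counts linear solves rather than factorizations or arithmetic operations, so it does not limit savings from reusing work between iterations.

Two questions remain open. The first is whether $\Omega(\sqrt r)$ systems are needed for LO over $\mathbf R^r_+$ with about $r/2$ constraints when the algorithm is randomized or is given leverage scores. Our construction needs the queries to be determined by the earlier answers, and it does not settle this.

The second concerns cones whose dimension is much larger than their rank. Each query uses up four elements of a Jordan frame, so our argument stops after $O(r)$ queries. Over the orthant this is unavoidable, by Theorem 3.1. We do not know whether the bound $\Omega(\sqrt r\log\frac r\varepsilon)$ persists over the semidefinite cone up to the order of $r^2$ queries.
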